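\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}
\title{Solvability of the conjugate discrete-time algebraic Riccati equation
is NP-hard with two negative control weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hermitian solution of the conjugate discrete-time algebraic Riccati equation also solves the standard Riccati equation obtained by applying the Riccati operator twice. We study the converse for an indefinite control weight. We prove that deciding whether the conjugate equation has a Hermitian solution is NP-hard. This holds even if the input matrix is the identity, the state weight is positive definite, the control weight has exactly two negative eigenvalues, and a Hermitian solution of the transformed equation is supplied. The same construction shows that the existence of a real symmetric solution of the classical discrete-time or continuous-time Riccati equation is NP-hard with three negative eigenvalues. The symplectic matrices of the hard instances have Jordan blocks of order two and no unimodular eigenvalues.

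We also treat real equations with a nonsingular state matrix, simple spectrum off the unit circle, and a control weight that has at most one negative eigenvalue at a solution of the transformed equation. For these, solvability fails exactly when one of two explicit obstructions is present, and it is decided by polynomially many rank tests.
\end{abstract}

\begin{keyword}
conjugate discrete-time algebraic Riccati equation \sep inheritance property \sep indefinite weight \sep invariant Lagrangian subspace \sep NP-hardness
\MSC 15A24 \sep 68Q17 \sep 93B36 \sep 15B57
\end{keyword}
\end{frontmatter}

\section{Introduction}

The subject of this paper is the solvability of the conjugate discrete-time algebraic Riccati equation (CDARE)
\begin{equation}\label{cdare}
\begin{aligned}
X=\cR(X)&:=A^H\overline XA-A^H\overline XB(R+B^H\overline XB)^{-1}B^H\overline XA+H\\
&\phantom{:}=A^H\overline X(I+G\overline X)^{-1}A+H .
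\end{aligned}
\end{equation}
Here $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$, the matrices $R$ and $H$ are Hermitian, $R$ is nonsingular, and $G:=BR^{-1}B^H$. A \emph{solution} is a Hermitian matrix $X$ for which $R_X:=R+B^H\overline XB$ is nonsingular and \eqref{cdare} holds. We do not require $R_X$ to be definite or $X$ to be stabilizing. The number of negative eigenvalues of a Hermitian matrix or form $M$ is its \emph{index}, written $\ind M$.

The equation comes from the optimal control of antilinear systems \cite{wz,zhou}. Lin and Chiang \cite{lc} treated $G,H>0$. Fan and Chiang \cite{fc} constructed the maximal solution in the class $R_X>0$, and Chiang \cite{chiang} studied further extremal solutions with $R_X>0$ or $R_X<0$. For standard Riccati equations the definite case has classical existence criteria \cite{lr}, and the invariant Lagrangian subspaces are well understood \cite{fmx}. Indefinite weights occur in $H_\infty$ control and in games, where $\ind R$ counts the disturbance inputs; see, e.g., \cite{bhw}. In that case an invariant Lagrangian subspace need not be the graph of a matrix, even for a controllable system.

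We assume throughout that $\det R_H\ne0$. Chiang and Fan \cite{cf} associate with \eqref{cdare} the standard equation (DARE)
\begin{equation}\label{dare}
Y=\widehat A^HY(I+\widehat GY)^{-1}\widehat A+\widehat H,
\end{equation}
whose right-hand side is $\cR(\cR(Y))$ wherever the latter is defined. Its coefficients are
\begin{gather*}
\widehat A=\overline A(I+G\overline H)^{-1}A,\qquad
\widehat H=H+A^H\overline H(I+G\overline H)^{-1}A,\\
\widehat G=\widehat B\widehat R^{-1}\widehat B^H,\qquad
\widehat B=\begin{bmatrix}\overline B&\overline AB\end{bmatrix},\qquad
\widehat R=\overline R\oplus R_H .
\end{gather*}
They prove that, under their definiteness and stabilizability hypotheses, the two equations have the same maximal solution. The CDARE can then be solved through the DARE.

How far does this method extend beyond the definite case? In particular, given a solution of \eqref{dare}, can one tell whether \eqref{cdare} has a solution? Our main result, Theorem~\ref{thm:hard}, shows that this is NP-hard already for
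\[
B=I,\qquad H>0,\qquad \ind R=2 .
\]
It also shows that the existence of a real symmetric solution of the classical real Riccati equations, in discrete or continuous time, is NP-hard at index three. Thus, unless $\mathrm P=\mathrm{NP}$, the existence theory of the definite case has no extension that can be checked in polynomial time, even for a fixed number of disturbance inputs. The hard instances have Jordan blocks of order two, and their total number of inputs is unbounded.

Our second result, Theorem~\ref{thm:one}, describes how inheritance first fails. It assumes real coefficients, a nonsingular $A$, simple spectrum off the unit circle, and $\ind R_Y\le1$ at a solution $Y$ of \eqref{dare}. The number of inputs is arbitrary. The CDARE is then solvable unless one of two linear-algebraic obstructions is present.

We know of no published hardness result for Riccati solvability at a fixed index. The phenomenon resembles the hardness of quadratic programming with one negative eigenvalue \cite{pv}, but the mechanism is different. The combinatorial part of our reduction adapts the idea of paths avoiding forbidden pairs \cite{gmo}, whose ordered version was shown to be hard by Kov\'a\v c \cite{kovac}. Keeping conjugate eigenvalues together is a parity constraint, similar to the one treated for skew-symmetric matrices in \cite{gim}. The main new step is to realize such constraints with a bounded index.

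Section~\ref{sec:pre} translates the equations into statements about subspaces. Section~\ref{sec:inh} treats the definite case and index one. Section~\ref{sec:hard} proves the hardness theorem. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:end} lists the cases left open.

\section{Preliminaries}\label{sec:pre}

On $\mathbb C^{2n}$ put $\omega((x,y),(x',y')):=x^Hy'-y^Hx'$. A subspace is \emph{Lagrangian} if it has dimension $n$ and $\omega$ vanishes on it. A matrix is \emph{symplectic} if it preserves $\omega$. We use the same terms in $\mathbb R^{2n}$. Let
\[
L:=\{(0,y)\},\qquad \gr X:=\{(x,Xx)\}.
\]
The Lagrangian subspaces $U$ with $U\cap L=0$ are exactly the graphs of Hermitian matrices. For nonsingular $A$ define the symplectic matrices
\begin{equation}\label{S}
S:=\begin{bmatrix}A^{-1}&A^{-1}G\\HA^{-1}&A^H+HA^{-1}G\end{bmatrix},
\qquad \widehat S:=S\overline S .
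\end{equation}
Conversely, every symplectic matrix with nonsingular leading block has the form of $S$, with $G$ and $H$ Hermitian.

\begin{Lemma}\label{lem:graph}
Let $A$ be nonsingular and $X$ Hermitian. Then $X$ solves \eqref{cdare} if and only if $S\,\overline{\gr X}=\gr X$. It solves \eqref{dare} if and only if $\widehat S\gr X=\gr X$.
\end{Lemma}
\begin{proof}
We have
\[
S\begin{bmatrix}I\\\overline X\end{bmatrix}
=\begin{bmatrix}A^{-1}(I+G\overline X)\\HA^{-1}(I+G\overline X)+A^H\overline X\end{bmatrix}.
\]
The range is a graph exactly when $I+G\overline X$ is nonsingular, and it is then $\gr\cR(X)$. Multiplication shows that $\widehat S$ is formed from $\widehat A,\widehat G,\widehat H$ as $S$ is formed from $A,G,H$. The second assertion follows in the same way.
\end{proof}

\begin{Lemma}\label{lem:real}
Let $S$ be a real nonsingular matrix, no two of whose eigenvalues have sum zero. Then $S$ and $S^2$ have the same invariant subspaces. Moreover, $S\overline U=U$ if and only if $SU=U=\overline U$.
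\end{Lemma}
\begin{proof}
By Hermite interpolation, $S$ is a polynomial in $S^2$. If $S\overline U=U$, then $S^2U=U$. Hence $SU=U$ and $\overline U=S^{-1}U=U$. The converse is clear.
\end{proof}

Let $\Gamma$ and $C$ be real symmetric, and let $F$ be real. The graph of a Hermitian $X$ is invariant under the \emph{Hamiltonian} matrix
\begin{equation}\label{ham}
\cH=\begin{bmatrix}-F&\Gamma\\C&F^T\end{bmatrix}
\end{equation}
if and only if $X$ solves the continuous-time equation
\begin{equation}\label{care}
F^TX+XF-X\Gamma X+C=0 .
\end{equation}
The form
\[
g(v,v'):=\omega(\cH v,v')
\]
is symmetric on $\mathbb R^{2n}$. Its restriction to $L$ has matrix $\Gamma$. For real symmetric $X$, its restriction to $\gr X$ has as matrix the negative of the left-hand side of \eqref{care}. Cayley transformations exchange Hamiltonian and symplectic matrices and preserve invariant subspaces.

Finally, we quote the existence theorem for the definite case.

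\begin{Theorem}[{\cite{fc}; \cite[Theorem 2.1 and Lemma 2.3]{cf}}]\label{thm:fc}
Suppose that $\overline{(A-BF_0)}(A-BF_0)$ has spectral radius less than one for some $F_0$. Suppose also that a Hermitian $X_0$ satisfies $R_{X_0}>0$ and $X_0\le\cR(X_0)$. Then \eqref{cdare} has a solution $X\ge X_0$.
\end{Theorem}

\section{Inheritance properties at index zero and one}\label{sec:inh}

In the definite case, solvability passes back from the DARE to the CDARE by averaging.

\begin{Proposition}
Assume the first hypothesis of Theorem~\ref{thm:fc}. If \eqref{dare} has a solution $Y$ with $\widehat R+\widehat B^HY\widehat B>0$, then \eqref{cdare} is solvable.
\end{Proposition}
\begin{proof}
The leading block of $\widehat R+\widehat B^HY\widehat B$ is $\overline{R_Y}$. Its Schur complement is $R_{Y'}$, where $Y':=\cR(Y)$. Hence $R_Y>0$, $R_{Y'}>0$ and $\cR(Y')=Y$. On the convex set $\{R_X>0\}$, the matrix $\cR(X)$ is the minimum over $F_0$ of
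\[
(A-BF_0)^H\overline X(A-BF_0)+H+F_0^HRF_0 ,
\]
so $\cR$ is concave there. Thus Theorem~\ref{thm:fc} applies to $X_0=(Y+Y')/2$.
\end{proof}

In the rest of this section we assume the following.
\begin{itemize}
\item[(A)] The coefficients are real, $A$ is nonsingular, and $\widehat S=S^2$ has $2n$ distinct eigenvalues, none of modulus one.
\end{itemize}
Put $\cH:=(S-I)(S+I)^{-1}$, partitioned as in \eqref{ham}. By Lemmas~\ref{lem:graph} and~\ref{lem:real}, the solutions of \eqref{dare} are the Hermitian solutions of \eqref{care}. Those of \eqref{cdare} are the real symmetric ones.

\begin{Proposition}\label{prop:dare}
Under {\rm(A)}, the DARE \eqref{dare} has a solution. Every solution $Y$ satisfies $\ind\Gamma\le\ind R_Y$. If $H\ge0$, then also $\ind R_Y\le\ind R$.
\end{Proposition}
\begin{proof}
Existence follows from the lemma on coordinate Lagrangian subspaces \cite{arnold,mp}, whose proof we recall. Choose eigenvectors $e_1,\dots,e_n$ of $S$ for the eigenvalues inside the unit circle, and $f_1,\dots,f_n$ for the others, with $\omega(e_i,f_j)=\delta_{ij}$. Let $E=\spn\{e_i\}$. Choose a set $\Omega$ of indices such that $E_\Omega:=\spn\{e_i:i\in\Omega\}$ is complementary to $L\cap E$ in $E$. The subspace
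\[
U=E_\Omega+\spn\{f_j:j\notin\Omega\}
\]
is invariant and Lagrangian. A vector of $L\cap U$ is $\omega$-orthogonal to $L\cap E$ and to $E_\Omega$, so it lies in $E$. It then lies in $L\cap E_\Omega=0$.

For a solution $Y$ put $T=(I+GY)^{-1}A$ and $G_Y=B\overline{R_Y}^{\,-1}B^T$. Then
\[
\begin{bmatrix}I&0\\-Y&I\end{bmatrix}S\begin{bmatrix}I&0\\Y&I\end{bmatrix}
=\begin{bmatrix}T^{-1}&T^{-1}G_Y\\0&T^H\end{bmatrix}.
\]
This similarity does not change upper right blocks. Hence $\Gamma=2(I+T)^{-1}G_Y(I+T)^{-H}$, which gives $\ind\Gamma\le\ind R_Y$.

Finally, put $\Phi=(zI-A)^{-1}B$ and $W=I+\overline{R_Y}^{\,-1}B^TYA\Phi$. The standard factorization of the Popov function \cite{lr} reads $R+\Phi^HH\Phi=W^H\overline{R_Y}W$ for $|z|=1$. Since $W$ is defined and nonsingular for all but finitely many $z$, the last assertion follows.
\end{proof}

We now work in $\mathbb R^{2n}$, which is an $\omega$-orthogonal sum
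\[
\mathbb R^{2n}=V_1\oplus\dots\oplus V_r,\qquad V_i=P_i\oplus Q_i .
\]
Here $P_i$ is the real invariant subspace of $\cH$ for $\{\lambda_i,\overline{\lambda_i}\}$, and $Q_i$ is that for $\{-\lambda_i,-\overline{\lambda_i}\}$. Their common dimension $d_i$ is $1$ or $2$. We call $i$ a \emph{block} and write $v_i$ for the component of $v$ in $V_i$.

The real invariant Lagrangian subspaces are the sums $Z=\bigoplus Z_i$ with $Z_i\in\{P_i,Q_i\}$. We call them \emph{choices}. Let $Z_i'$ be the other member of $\{P_i,Q_i\}$. Replacing $Z_i$ by $Z_i'$ is a \emph{flip}, and the result is denoted by $Z^i$. Several flips are written $Z^{ij}$, or $Z^\Omega$ for a set $\Omega$ of blocks. Put
\[
K(Z):=L\cap Z .
\]
The CDARE is solvable if and only if $K(Z)=0$ for one of the $2^r$ choices.

\begin{Theorem}\label{thm:one}
Assume {\rm(A)} and $\ind\Gamma\le1$. The latter holds if $\ind R_Y\le1$ for a solution $Y$ of \eqref{dare}, and in particular if $H\ge0$ and $\ind R\le1$. Then \eqref{cdare} has no solution if and only if there is a nonempty set $J$ of blocks with $d_j=2$ for which one of the following holds.
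\begin{enumerate}
\item[(a)] For some choice $Z$, the dimensions of $L\cap\bigoplus_{j\in J}Z_j$ and $L\cap\bigoplus_{j\in J}Z_j'$ are odd and have sum $2|J|$.
\item[(b)] There are planes $\Lambda_j\subset V_j$, each containing a line of $P_j$ and a line of $Q_j$, such that $\dim\bigl(L\cap\bigoplus_{j\in J}\Lambda_j\bigr)>|J|$.
\end{enumerate}
Given the subspaces $P_i$ and $Q_i$, solvability is decided by $O(n^5)$ rank computations.
\end{Theorem}

The proof uses only $\cH$. It therefore applies to the real symmetric solutions of any equation \eqref{care} with $\ind\Gamma\le1$ whose Hamiltonian matrix has simple eigenvalues off the imaginary axis.

Suppose that $P_i\subset L$. Then $L=P_i\oplus L'$, where $L'$ is Lagrangian in $\bigoplus_{j\ne i}V_j$. We must choose $Q_i$, and we may delete the block $i$ without increasing $\ind g|_L$. The same applies if $Q_i\subset L$. We may thus assume that \emph{$L$ contains no nonzero invariant subspace}.

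For a choice $Z$, let $L_i(Z)$ be the projection of $L\cap(Z+V_i)$ to $V_i$. It is Lagrangian in $V_i$, being the symplectic reduction of $L$ by $Z_0:=\bigoplus_{j\ne i}Z_j$. We have
\begin{equation}\label{flip}
\begin{aligned}
\dim K(Z)&=\dim(L\cap Z_0)+\dim(L_i(Z)\cap Z_i),\\
\dim K(Z^i)&=\dim(L\cap Z_0)+\dim(L_i(Z)\cap Z_i').
\end{aligned}
\end{equation}

\begin{Lemma}\label{lem:chain}
If $d:=\dim K(Z)\ge1$, then $K(Z)$ has a basis $w,\cH w,\dots,\cH^{d-1}w$. If $d\ge2$ and $w_i\ne0$, then $K(Z^i)=\{v\in K(Z):v_i=0\}$, and this space has dimension $d-d_i$.
\end{Lemma}
\begin{proof}
The radical of $g|_L$ is $\{v\in L:\cH v\in L\}$, and $g$ vanishes on $K(Z)$. Put
\[
K_k:=\{v:\ v,\cH v,\dots,\cH^kv\in K(Z)\}.
\]
Since $\ind g|_L\le1$, the space $K_1$ has codimension at most one in $K_0$. The map $v\mapsto\cH^kv$ embeds $K_k/K_{k+1}$ in $K_0/K_1$. If $K_k=K_{k+1}$, then $K_k$ is invariant and hence zero. So $\dim K_{d-1}=1$. Let $w$ span $K_{d-1}$. The vectors $w,\dots,\cH^{d-1}w$ are independent, since otherwise they would span an invariant subspace.

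If $d\ge2$ and $w_i\neq0$, then $w_i$ and $\cH w_i$ span $Z_i$. Thus $L_i(Z)=Z_i$, and \eqref{flip} gives the rest.
\end{proof}

When $\dim K(Z)=1$, let $v(Z)$ span $K(Z)$. A block $i$ is \emph{active} at $Z$ if $v(Z)_i\ne0$. A block $j$ that is not active is \emph{rising} if $\dim K(Z^j)>1$, and \emph{idle} otherwise.

\begin{Lemma}\label{lem:local}
Let $\dim K(Z)=1$, and suppose that $K$ is nonzero at every choice within two flips of $Z$. Let $i$ be active at $Z$, and let $j\ne i$.
\begin{enumerate}
\item[(i)] We have $d_i=2$ and $\dim K(Z^i)=1$, and $i$ is active at $Z^i$. The plane
\[
\Lambda_i(Z)=\Lambda_i(Z^i):=\spn\{v(Z)_i,\ v(Z^i)_i\}
\]
is Lagrangian in $V_i$.
\item[(ii)] Suppose that $j$ is rising at $Z$. Then $d_j=2$ and $\dim K(Z^j)=3$. The space $K(Z^j)$ is supported on $j$ and the blocks active at $Z$. Moreover, $j$ is active at $Z^i$, and $v(Z^{ij})_i=0$.
\item[(iii)] If $j$ is active at $Z^i$ but not at $Z$, then $j$ is rising at $Z$.
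\item[(iv)] If $j$ is active at both $Z$ and $Z^i$, then $\Lambda_j(Z^i)=\Lambda_j(Z)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $v=v(Z)$.

(i) In \eqref{flip} we have $L\cap Z_0=0$. So the $d_i$-dimensional space $L_i(Z)$ meets both $Z_i$ and $Z_i'$. It is therefore a plane that meets each of them in a line.

(ii) Let $w$ generate $K(Z^j)$ as in Lemma~\ref{lem:chain}. Then $w_j\ne0$, because $K(Z^j)\not\subset K(Z)$. That lemma gives $\dim K(Z^j)=1+d_j$. Since $v\in K(Z^j)$ and $v_j=0$, the vector $v$ is a multiple of $\chi(\cH)w$, where $\chi$ is the characteristic polynomial of $\cH$ on $Z_j'$. As $\chi(\cH)$ is invertible on the other blocks, $w$ has the stated support, and $w_i\ne0$.

By Lemma~\ref{lem:chain}, $K(Z^{ij})$ has dimension $d_j-1$, and its vectors vanish in block $i$. Hence $d_j=2$. If $j$ were not active at $Z^i$, then $v(Z^i)$ would lie in $K(Z^{ij})$. This contradicts (i).

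(iii) Put $v'=v(Z^i)$ and $v''=v(Z^{ij})$. The argument of (i) gives $d_j=2$, $v''_j\ne0$ and $\omega(v_j',v_j'')=0$. Both $v_i'$ and $v_i''$ lie in $Z_i'$ and are $\omega$-orthogonal to $v_i$, so $v_i''=tv_i'$ for some $t$. The vector $v''-tv'$ then shows that $v_j''-tv_j'\in L_j(Z)$.

The vector $v$ is $g$-null. It is not in the radical of $g|_L$, since $\mathbb Rv$ is not invariant. As the index is at most one, $g$ is nonnegative on the $g$-orthogonal complement of $v$ in $L$. This complement contains $L\cap(Z+V_j)$, so $g\ge0$ on $L_j(Z)$.

By \eqref{flip}, $L_j(Z)\cap Z_j=0$. Thus $L_j(Z)=\{y+My:y\in Z_j'\}$ for a linear map $M:Z_j'\to Z_j$. The quadratic form $\phi(y):=\omega(y,My)$ satisfies
\[
\phi(v_j'')=0,\qquad
\frac{d}{ds}\Big|_{s=0}\phi(e^{s\cH}y)=g(y+My,y+My)\ge0 .
\]
The spiral $e^{s\cH}v_j''$ meets every line of $Z_j'$ and then returns to $\mathbb Rv_j''$. Along this arc $\phi$ is nondecreasing, and it vanishes at both ends. Hence $\phi=0$. Since $\omega(y,My')$ is symmetric, $M=0$. So $L_j(Z)=Z_j'$, and $j$ is rising.

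(iv) We first record a sign rule in a block $k$ with $d_k=2$. Let $p,p'\in Z_k$ and $q,q'\in Z_k'$ be nonzero, with $\omega(p,q)=\omega(p',q')=0$ and $\omega(p',q)\ne0$. Then
\begin{equation}\label{sign}
g(p,q)\,g(p',q')\,\omega(p,q')\,\omega(p',q)<0 .
\end{equation}
To see this, identify $Z_k'$ with $Z_k$ so that $\omega$ becomes an area form $[\cdot,\cdot]$. Then $q=\mu p$ and $q'=\mu'p'$, and the product equals
\[
-(\mu\mu')^2[p,p']^2[\cH p,p][\cH p',p'] .
\]
The quadratic form $[\cH p,p]$ is definite, because $\cH$ has no real eigenvector in $Z_k$. This proves \eqref{sign}.

Now put $a=v(Z^i)$, $b=v(Z^j)$ and $c=v(Z^{ij})$. It suffices to prove that $\omega(a_j,b_j)=0$, since then $a_j$ is parallel to $v_j$. Suppose otherwise. From $\omega(a,b)=\omega(v,c)=0$ we get
\[
\omega(b_i,a_i)=\omega(a_j,b_j)\neq0,\qquad \omega(v_i,c_i)=-\omega(v_j,c_j).
\]
In particular $i$ is active at $Z^j$, and all four vectors have nonzero components in blocks $i$ and $j$. Apply \eqref{sign} to $(p,q,p',q')=(v_i,a_i,b_i,c_i)$ and to $(v_j,b_j,a_j,c_j)$, and multiply. Since $g(v,a)=g(v_i,a_i)$, and similarly for the other pairs, we obtain
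\[
g(v,a)\,g(a,c)\,g(c,b)\,g(b,v)<0 .
\]
On the other hand, $g|_L$ is a nonnegative form minus the square of a linear functional $t$. Changing signs does not affect the product, so we may assume that $t\ge0$ on the four null vectors. By the Cauchy--Schwarz inequality, all four factors are then nonpositive. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Suppose that (a) holds. Write $W$ and $W'$ for the two sums, and put $k=\dim(L\cap W)$. A choice meets $W$ and $W'$ in dimensions $2t$ and $2|J|-2t$ for some integer $t$. If it avoids both $L\cap W$ and $L\cap W'$, then $k+2t=2|J|$. This is impossible because $k$ is odd. If (b) holds, every choice meets the $2|J|$-dimensional space $\bigoplus\Lambda_j$ in dimension $|J|$, and therefore meets $L$.

For the converse, Lemma~\ref{lem:chain} leads in at most $n$ flips to a choice $U$ with $\dim K(U)\le1$. Suppose that $K$ is nonzero at every choice within five flips of $U$. We show that (a) or (b) holds. This also proves the bound $O(n^5)$.

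Lemma~\ref{lem:local} applies at each choice reached from $U$ by at most three flips of active blocks. By (ii) and (iii), the set $J$ of blocks that are not idle is the same at all these choices. Put $V_J=\bigoplus_{j\in J}V_j$. If $\Omega$ is a set of rising blocks at such a choice $Z$, then summing $K(Z)$ and the spaces $K(Z^j)$, $j\in\Omega$, gives by (ii)
\begin{equation}\label{rise}
\dim\bigl(K(Z^\Omega)\cap V_J\bigr)\ge1+2|\Omega| .
\end{equation}

Let $Z$ be reached from $U$ by at most two active flips. For blocks $i,k$ active at $Z$, write $i\sim k$ if $i=k$ or $\dim K(Z^{ik})=3$. For $i\ne k$ this means that $k$ is rising at $Z^i$. The relation is an equivalence. Indeed, if $k\ne l$ are both rising at $Z^i$, then $\dim K(Z^{ikl})\ge5$ by \eqref{rise}. Hence $\dim K(Z^{kl})\ge3$ by \eqref{flip}, and $k\sim l$.

\emph{Case 1: there is only one class at some $Z$ reached by at most one active flip.}
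Let $I_0$ and $I_+$ be the sets of active and rising blocks at $Z$, and fix $i\in I_0$. Apply \eqref{rise} at $Z$ with $\Omega=I_+$, and at $Z^i$ with $\Omega=I_0\setminus\{i\}$. This gives
\[
\dim(K(Z^{I_+})\cap V_J)\ge2|I_+|+1,\qquad
\dim(K(Z^{I_0})\cap V_J)\ge2|I_0|-1 .
\]
The two choices are opposite on every block of $J$, and $\dim(L\cap V_J)\le2|J|$. So both bounds are equalities, and (a) holds.

\emph{Case 2: there are at least two classes at every such $Z$.}
Let $j$ be rising at $Z$. We claim that $\Lambda_j(Z^i)$ does not depend on the active block $i$. Since there are at least two classes, it suffices to compare active blocks $i\not\sim k$.

At $Z^i$ the blocks $i,j,k$ are active. There $j\sim i$, because $\dim K(Z^j)=3$, and $k\not\sim i$, because $\dim K(Z^k)=1$. Hence $j\not\sim k$ at $Z^i$, so $j$ is active at $Z^{ik}$. Two applications of (iv) give
\[
\Lambda_j(Z^i)=\Lambda_j(Z^{ik})=\Lambda_j(Z^k),
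\]
which proves the claim. Denote the common plane by $\Lambda_j(Z)$.

With this definition, (i) and (iv) show that $\Lambda_j(Z^k)=\Lambda_j(Z)$ whenever $k$ is active at $Z$ and $j$ is active at $Z^k$. If $i$ is active at $U$, every $j\in J$ is active at $U$ or at $U^i$. Therefore $\Lambda_j(U^i)=\Lambda_j(U)$ for all $j\in J$.

Fix a block $i_0$ active at $U$. The $|J|+1$ vectors
\[
v(U),\qquad v(U^i)\ \ (i\text{ active at }U),\qquad v(U^{i_0j})\ \ (j\text{ rising at }U)
\]
now all lie in $L\cap\bigoplus_{j\in J}\Lambda_j(U)$. The first has no component in $\bigoplus U_k'$. By (i) and (ii), each of the others has a nonzero component in exactly one $U_k'$, a different one for each vector. They are therefore independent, and (b) holds.
\end{proof}

\section{NP-hardness at a fixed index}\label{sec:hard}

\begin{Theorem}\label{thm:hard}
The following problems are NP-hard.
\begin{enumerate}
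\item[(i)] Decide whether a CDARE \eqref{cdare} with coefficients in $\mathbb Q(\ii)$ has a solution, when $A$ is nonsingular, $B=I$, $H>0$, $\ind R=2$, $\det R_H\ne0$, and a solution of \eqref{dare} is part of the input.
\item[(ii)] The same problem with rational coefficients and $\ind R=3$. For these instances it is equivalent to the existence of a real symmetric solution of
\[
X=A^TX(I+GX)^{-1}A+H .
\]
\item[(iii)] Decide whether \eqref{care}, with rational coefficients, has a real symmetric solution, when $C>0$ and $\Gamma$ is nonsingular with $\ind\Gamma=3$.
\end{enumerate}
One may also require that all eigenvalues of $\widehat S$ (of $\cH$ in {\rm(iii)}) lie in $\mathbb Q(\ii)$, that none lies on the unit circle (on the imaginary axis in {\rm(iii)}), and that each has a single Jordan block, of order two. With these restrictions the problems are NP-complete.
\end{Theorem}

We reduce from satisfiability. An invariant Lagrangian subspace will encode a set of literals, and the Jordan blocks will exclude contradictory pairs. To keep the index bounded, we shall couple each positive literal to all the other positive literals, and likewise the negative ones. The first lemma arranges the formula so that this coupling does not change the answer.

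\begin{Lemma}\label{lem:sat}
Satisfiability is NP-hard for formulas with variables $\xi_1,\dots,\xi_s$, $s\ge2$, and clauses numbered $1,\dots,c$, with the following properties. Here $a_x:=\xi_x$ and $b_x:=\neg\xi_x$.
\begin{enumerate}
\item[(i)] The clauses containing a literal $\alpha$ form a nonempty interval $[l(\alpha),u(\alpha)]$.
\item[(ii)] If $x<y$, then $l(a_x)\le u(a_y)+1$ and $l(b_x)\le u(b_y)+1$.
\item[(iii)] The first clause consists of $a_1$ alone.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\varphi$ be a formula in conjunctive normal form. After adding tautologies, we may assume that every literal occurs in it. We introduce layers of new variables.

Layer $0$ has one variable for each literal of $\varphi$, with opposite literals adjacent. Layer $1$ has one variable for each occurrence of a literal, grouped by literal in the order of layer $0$. The \emph{parent} of such a variable is the variable of its literal. Each further layer is a copy of the preceding one with two neighbours exchanged, and the parent of a copy is its original. After quadratically many layers, the occurrences are grouped by the clauses of $\varphi$.

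Order the variables layer by layer, and list the following clauses.
\begin{enumerate}
\item[(1)] $\eta\vee\eta'$ for each opposite pair $\eta,\eta'$ of layer $0$, in order.
\item[(2)] $\neg\,\mathrm{parent}(\eta)\vee\eta$ for each $\eta$ outside layer $0$, in the order of $\eta$.
\item[(3)] For each clause of $\varphi$, the disjunction of the negations of its variables in the last layer, in the order of that layer.
\end{enumerate}
If $\varphi$ is satisfied, make each new variable true exactly when its literal is false. This satisfies the new formula. Conversely, suppose that the new formula is satisfied. By (3) and (2), each clause of $\varphi$ contains a literal whose variable in layer $0$ is false. By (1), no two of these literals are opposite, so they can all be made true.

Each positive literal occurs once, and these occurrences follow the order of the variables. The negative literals occupy intervals in the same order, except at an exchanged pair, where $l(b_x)=u(b_{x+1})+1$. This proves (i) and (ii). To obtain (iii), put a new variable $\xi_1$ and the unit clause $\xi_1$ in front, and add $\neg\xi_1$ to the next clause.
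\end{proof}

Fix such a formula. Vectors and matrices of order $2s$ are indexed by the literals $a_1,\dots,a_s,b_1,\dots,b_s$. Let $M$ be the upper triangular matrix of order $s$ with $1$ on the diagonal and $2$ above it. For $0<\varepsilon<1/(4s^2)$ put
\[
N:=(M\oplus M)+\varepsilon N_1,\qquad
(N_1)_{\beta\alpha}:=\begin{cases}1,&l(\beta)\le u(\alpha)+1,\\0,&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:sat}(ii),
\begin{equation}\label{pattern}
N_{\beta\alpha}\ne0\quad\Longleftrightarrow\quad l(\beta)\le u(\alpha)+1 .
\end{equation}
Each principal submatrix of $M$ has the same form as $M$, and its inverse has entries $0,1,\pm2$. Hence, by the bound on $\varepsilon$, every principal submatrix $N[\Omega]$ is nonsingular.

Let $e$ be the unit vector of $a_1$, and let $e'$ be the indicator vector of the literals in the last clause. Define
\[
\gamma(\Omega):=(e'_\Omega)^TN[\Omega]^{-1}e_\Omega,\qquad\gamma(\emptyset):=0 .
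\]
A set of literals is \emph{consistent} if it contains no pair $\{a_x,b_x\}$.

\begin{Lemma}\label{lem:transfer}
The formula is satisfiable if and only if $\gamma(\Omega)\ne0$ for some consistent set $\Omega$.
\end{Lemma}
\begin{proof}
We have $\gamma(\Omega)\neq0$ exactly when the matrix
\[
\begin{bmatrix}e_\Omega&N[\Omega]\\0&(e'_\Omega)^T\end{bmatrix}
\]
is nonsingular. Suppose that some clause contains no literal of $\Omega$. Let $\Omega_-$ consist of the literals of $\Omega$ whose intervals end before that clause. By \eqref{pattern}, the first column and the columns in $\Omega_-$ are supported on the rows in $\Omega_-$. The matrix is thus singular. So a consistent $\Omega$ with $\gamma(\Omega)\ne0$ meets every clause.

Conversely, take a minimal set $\Omega$ of true literals that meets every clause. List it as $\alpha_1,\dots,\alpha_k$ by increasing left endpoints. Then $\alpha_1=a_1$, only $\alpha_k$ occurs in the last clause, and
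\[
l(\alpha_{j+1})\le u(\alpha_j)+1,\qquad l(\alpha_{j+2})>u(\alpha_j)+1 .
\]
The second inequality follows from minimality. By \eqref{pattern}, the matrix is upper triangular with nonzero diagonal in this ordering.
\end{proof}

We next construct a Hamiltonian matrix and a Lagrangian subspace. Put $n=4s$. Give $\mathbb R^{2n}$ the coordinates $(f,h,\tilde f,\tilde h)$, each in $\mathbb R^{2s}$, where $(f,h)$ and $(\tilde f,\tilde h)$ play the roles of $x$ and $y$ in the definition of $\omega$.

For a literal $\alpha$, let $P_\alpha$ be the coordinate plane of $(f_\alpha,\tilde h_\alpha)$, and let $Q_\alpha$ be that of $(\tilde f_\alpha,h_\alpha)$. On these real planes use the complex coordinates
\[
p_\alpha=f_\alpha+\ii\tilde h_\alpha,\qquad q_\alpha=\tilde f_\alpha-\ii h_\alpha .
\]
Then $\omega$ pairs the two planes by $\operatorname{Re}(\overline{p_\alpha}q_\alpha)$. Put $\theta_x=s+1-x$ and $\lambda_x=\varepsilon+\ii\theta_x$. Define the real linear map $\cH$ by
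\begin{equation}\label{defH}
\begin{aligned}
p_{a_x}&\mapsto\lambda_xp_{a_x}+\varepsilon q_{b_x},&
q_{b_x}&\mapsto\lambda_xq_{b_x},\\
p_{b_x}&\mapsto-\overline{\lambda_x}\,p_{b_x}+\varepsilon q_{a_x},\quad&
q_{a_x}&\mapsto-\overline{\lambda_x}\,q_{a_x}.
\end{aligned}
\end{equation}
In the coordinates $(p,q)$ it has the form $\left[\begin{smallmatrix}D_1&D_2\\0&-D_1^H\end{smallmatrix}\right]$ with $D_2$ Hermitian, so it is Hamiltonian. As a real matrix it has the eigenvalues $\pm\varepsilon\pm\ii\theta_x$, each with one Jordan block of order two.

The real spectral subspaces are $P_{a_x}\oplus Q_{b_x}$ and $P_{b_x}\oplus Q_{a_x}$. Their only proper nonzero invariant subspaces are $P_{a_x}$ and $P_{b_x}$, respectively. For each $x$, a real invariant Lagrangian subspace therefore has as its component one of
\[
P_{a_x}\oplus Q_{b_x},\qquad P_{a_x}\oplus P_{b_x},\qquad Q_{a_x}\oplus P_{b_x}.
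\]
Thus the real invariant Lagrangian subspaces are exactly
\[
U_\Omega:=\bigoplus_{\alpha\in\Omega}Q_\alpha\oplus\bigoplus_{\alpha\notin\Omega}P_\alpha,
\qquad\Omega\text{ consistent}.
\]
We use the same symbols for the complexifications, in which $f,h,\tilde f,\tilde h$ are complex.

Let $c_1$ and $c_2$ be the indicator vectors of $\{a_x\}$ and $\{b_x\}$. Put
\[
\Theta:=(s+1)(c_1c_2^T-c_2c_1^T),\qquad
\Xi_\tau:=\varepsilon e'e'^T+\ii\tau\Theta\quad(\tau\in\mathbb R),
\]
and define
\begin{equation}\label{defL}
\mathcal L_\tau:=\bigl\{f=Nh+\sigma e,\ \ \tilde h=-N^T\tilde f+\Xi_\tau h,\ \ e^T\tilde f=0\bigr\}\subset\mathbb C^{2n},
\end{equation}
where $\sigma$ is a free scalar. This space has dimension $n$. For two of its vectors $v_1,v_2$ we have $f_1^H\tilde f_2+h_1^H\tilde h_2=h_1^H\Xi_\tau h_2$. Since $\Xi_\tau$ is Hermitian, $\mathcal L_\tau$ is Lagrangian. The space $\mathcal L_0$ is real.

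\begin{Lemma}\label{lem:transv}
For every real $\tau$ the following hold.
\begin{enumerate}
\item[(i)] $\mathcal L_\tau\cap U_\Omega=0$ if and only if $\gamma(\Omega)\ne0$.
\item[(ii)] There is an explicit complex $\cH$-invariant Lagrangian subspace $U_*$, defined over $\mathbb Q(\ii)$, with $\mathcal L_\tau\cap U_*=0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) In $U_\Omega$, the vectors $h$ and $\tilde f$ are supported on $\Omega$, while $f$ and $\tilde h$ vanish on $\Omega$. Let $z$ be the real vector $-N[\Omega]^{-1}e_\Omega$, extended by zero. The intersection is described by
\[
h=\sigma z,\qquad
\tilde f_\Omega=\sigma N[\Omega]^{-T}(\Xi_\tau z)_\Omega,\qquad e^T\tilde f=0 .
\]
Since $z$ is real and $\Theta$ is skew-symmetric,
\[
e^T\tilde f=-\sigma z^T\Xi_\tau z=-\sigma\varepsilon\gamma(\Omega)^2 .
\]
The resulting vector is nonzero exactly when $\sigma\ne0$. This proves (i).

(ii) The space $\mathcal L_\tau\cap U_\emptyset$ is spanned by the real vector $v=(e,0,0,0)\in P_{a_1}$. Let $p^+$ and $p^-$ be the conjugate eigenvectors of $\cH$ in $P_{a_1}$. The vector $v$ has a nonzero component along each. Choose a nonzero $q^+\in Q_{a_1}$ with $\omega(p^-,q^+)=0$. Then $\omega(v,q^+)\ne0$. Put
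\[
U_1:=\mathbb Cp^-\oplus\bigoplus_{\alpha\ne a_1}P_\alpha,\qquad
U_*:=U_1\oplus\mathbb Cq^+ .
\]
The space $U_*$ is Lagrangian. It is invariant because $q^+$ is an eigenvector modulo $P_{b_1}$. A vector of $\mathcal L_\tau\cap U_*$ is $\omega$-orthogonal to $v$, so it lies in $U_1$. Finally, $\mathcal L_\tau\cap U_1=\mathbb Cv\cap U_1=0$.
\end{proof}

The next lemma explains the choice of $M$, $\theta_x$ and $\Theta$.

\begin{Lemma}\label{lem:inertia}
For all sufficiently small $\varepsilon$, the form $g(v,v)$ is nondegenerate of index three on $\mathcal L_0$. The Hermitian form $g(v,v)+2\ii h^H\Theta h$ is nondegenerate of index two there.
\end{Lemma}
\begin{proof}
Use $(h,\sigma,\tilde f)$, with $e^T\tilde f=0$, as coordinates on $\mathcal L_0$. Both forms depend polynomially on $\varepsilon$, so it suffices to treat $\varepsilon=0$. Let $D=\operatorname{diag}(\theta_x)$. For real $v$, \eqref{defH} then gives
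\begin{equation}\label{g0}
g(v,v)=-2h^T(D\oplus D)f-2\tilde f^T(D\oplus D)\tilde h .
\end{equation}
The definition of $M$ yields
\[
(DM+M^TD)_{xy}=2\theta_{\min(x,y)},\qquad
(MD+DM^T)_{xy}=2\theta_{\max(x,y)} .
\]
The matrices $[\min(x,y)]$ and $[\theta_{\max(x,y)}]=[\min(\theta_x,\theta_y)]$ are positive definite. Let $\Pi$ and $\Pi'$ be the direct sums of two copies of the first and of the second, respectively. Substituting \eqref{defL} and passing to complex vectors, we obtain
\begin{align*}
\tfrac12g(v,v)={}&h^H\Pi h+\tilde f^H\Pi'\tilde f
-s\operatorname{Re}(\overline\sigma h_{a_1})\\
&-(s+1)\bigl(|c_1^Th|^2+|c_2^Th|^2\bigr).
\end{align*}
The variable $\sigma$ occurs only in the third term. So the pair $(\sigma,h_{a_1})$ contributes one positive and one negative square, and it remains to consider $h_{a_1}=0$. There the form is positive definite on the subspace $c_1^Th=c_2^Th=0$. It is negative definite on the plane of $h_{a_s}$ and $h_{b_s}$. Hence it is nondegenerate, and the total index is three.

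Adding $\ii h^H\Theta h$ to $\frac12g(v,v)$ replaces the last term by the single square
\[
-(s+1)\,|c_1^Th-\ii c_2^Th|^2 .
\]
On $h_{a_1}=0$ the new form is positive definite on a hyperplane and negative on the axis of $h_{b_s}$. It is therefore nondegenerate, and the total index is two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We choose three small rational parameters $\varepsilon$, $t$ and $\tau$, in this order, and discuss their size at the end. Fix $\varepsilon<1/(4s^2)$ as in Lemma~\ref{lem:inertia}.

\emph{Part (iii).}
We first find a rational Lagrangian subspace that is complementary to $\mathcal L_0$ and on which $g$ is negative definite. The stable and unstable subspaces of $\cH$ are coordinate subspaces. In a symplectic basis adapted to them, $\cH=(-F_1)\oplus F_1^T$ with $F_1$ stable. The form $g$ is negative definite on the graph of the solution $X_1$ of $F_1^TX_1+X_1F_1=I$.

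Now take rational symplectic coordinates in which $\mathcal L_0=L$, and let $\left[\begin{smallmatrix}W_1\\W_2\end{smallmatrix}\right]$ be a basis of that subspace. The range of $\left[\begin{smallmatrix}W_1+tW_2\\W_2-tW_1\end{smallmatrix}\right]$ is Lagrangian for real $t$. Since $W_1^TW_2$ is symmetric, $W_1+\ii W_2$ is nonsingular. So $\det(W_1+tW_2)$ is a nonzero polynomial, and a small $t>0$ gives the required subspace.

From now on we use rational symplectic coordinates in which this subspace is $\gr0$ and $\mathcal L_0=L$. Then $\cH$ has the form \eqref{ham} with $C>0$. By Lemma~\ref{lem:inertia}, $\Gamma$ is nonsingular of index three. By Lemmas~\ref{lem:transfer} and~\ref{lem:transv}(i), equation \eqref{care} has a real symmetric solution if and only if the formula is satisfiable.

\emph{Part (i).}
For small $\tau$ we have $\mathcal L_\tau=\{(E_\tau y,y)\}$, where $E_\tau$ is Hermitian and rational in $\tau$. Write $E_\tau=\tau E'+O(\tau^2)$. A vector $v=(0,y)$ of $\mathcal L_0$ is moved into $\mathcal L_\tau$ by adding $\ii\tau\Theta h$ to its coordinate $\tilde h$. Pairing this increment with $v$ gives
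\[
y^HE'y=-\ii h^H\Theta h .
\]
The map $y\mapsto h$ is real, so $E'$ is purely imaginary. By Lemma~\ref{lem:inertia}, $\Gamma-2E'$ is nonsingular of index two.

Define the symplectic matrices
\[
S_\tau:=(I+\tfrac\tau2\cH)(I-\tfrac\tau2\cH)^{-1},\qquad
W:=\begin{bmatrix}I&E_\tau\\0&I\end{bmatrix},\qquad
S:=W^{-1}S_\tau\overline W .
\]
Then
\[
S=I+\tau\begin{bmatrix}-F&\Gamma-2E'\\C&F^T\end{bmatrix}+O(\tau^2).
\]
For small $\tau>0$, the matrix $S$ therefore has the form \eqref{S} with
\[
A=I+O(\tau),\qquad G=\tau(\Gamma-2E')+O(\tau^2),\qquad H=\tau C+O(\tau^2).
\]
Put $B=I$ and $R=G^{-1}$. For small $\tau$ we have $H>0$ and $\ind R=2$. Moreover, $I+G\overline H$ is nonsingular, and hence so is $R_H$.

We also take $\tau|\lambda_x|<2$ for all $x$. The eigenvalues of $S_\tau$ then have positive real parts, so Lemma~\ref{lem:real} applies to $S_\tau$. The matrix $\widehat S=W^{-1}S_\tau^2W$ has the asserted spectrum and Jordan structure.

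By Lemmas~\ref{lem:graph} and~\ref{lem:real}, a Hermitian $X$ solves the CDARE exactly when $W\gr X$ is a real $\cH$-invariant Lagrangian subspace, that is, some $U_\Omega$. Since $WL=\mathcal L_\tau$, the subspace $W^{-1}U_\Omega$ is a graph exactly when $\mathcal L_\tau\cap U_\Omega=0$. By Lemmas~\ref{lem:transfer} and~\ref{lem:transv}(i), the CDARE is solvable if and only if the formula is satisfiable. In both cases, $W^{-1}U_*$ is the graph of a solution of \eqref{dare}, by Lemma~\ref{lem:transv}(ii). We include this solution in the input.

\emph{Part (ii).}
Repeat the argument with $\mathcal L_0$ in place of $\mathcal L_\tau$. Then $W=I$, the matrix $S=S_\tau$ is real, and $\ind R=\ind\Gamma=3$. Lemma~\ref{lem:real} gives the equivalence with the real equation.

\emph{Size of the instances.}
Apart from the explicit bounds stated above, each of $\varepsilon$, $t$ and $\tau$ need only be smaller than every positive zero of certain nonzero polynomials. These are the numerators and denominators of the determinants that control invertibility and inertia, and the common denominators of the matrix entries. At each of the three stages, their degrees and coefficient lengths are polynomial in the size of the formula. By Cauchy's bound on the zeros, each parameter can be computed in polynomial time as a negative power of two. All the other steps are rational linear algebra.

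\emph{Membership in NP.}
Under the spectral restrictions, every invariant subspace of $\widehat S$ is a sum of spaces $\ker(\widehat S-\lambda I)^k$ with $\lambda\in\mathbb Q(\ii)$ and $k\le2$. The same holds for $\cH$ in (iii). Every solution thus has entries in $\mathbb Q(\ii)$ of polynomial length, and it can be checked by substitution.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Let
\[
A=\begin{bmatrix}1&0\\0&5\end{bmatrix},\qquad B=I,\qquad
R=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad H=-2R .
\]
The eigenvalues of $S$ are $2\pm\ii$ and $(2\pm\ii)/5$, so (A) holds. The matrix
\[
Y=\begin{bmatrix}0&1+\ii\\1-\ii&0\end{bmatrix}
\]
satisfies $\cR(Y)=\overline Y$ and $\cR(\overline Y)=Y$. It therefore solves \eqref{dare}, and $\ind R_Y=1$. The two real invariant Lagrangian subspaces are the coordinate planes of $(x_1,y_2)$ and of $(x_2,y_1)$. Each meets $L$ in a line. Obstruction (a) is present, and the CDARE has no solution.
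\end{example}

\begin{example}
Obstruction (b) can occur without (a). Take $r\ge2$ blocks with the coordinates of Section~\ref{sec:hard}. Let $\cH$ multiply $p_k$ by $\varepsilon+\ii k$ and $q_k$ by $-\varepsilon+\ii k$, for $1\le k\le r$. As $L$ take the real Lagrangian subspace
\[
f_k=t_k-t_{k-1},\quad h_k=t_k+t_{k-1},\quad
\tilde f_k=y_k+y_{k-1},\quad \tilde h_k=y_k-y_{k-1},
\]
where $y_0=y_r=0$ and the other parameters are free. At $\varepsilon=0$, the computation in \eqref{g0} gives
\[
\tfrac12g(v,v)=\sum_{k=0}^{r-1}t_k^2+\sum_{k=1}^{r-1}y_k^2-r\,t_r^2 .
\]
So $\Gamma$ is nonsingular of index one for small $\varepsilon>0$. If $\Lambda_k$ is the plane of $(f_k,h_k)$, then $\dim(L\cap\bigoplus\Lambda_k)=r+1$, which is (b).

Every subspace of $L$ on which $g$ vanishes has dimension at most one. Condition (a) would therefore force $J=\{k\}$ and $\dim(L\cap V_k)=2$ for some $k$. The parametrization shows that this dimension is at most one. As in Section~\ref{sec:hard}, a symplectic change of coordinates and a Cayley transformation give a CDARE satisfying (A).
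\end{example}

\section{Concluding remarks}\label{sec:end}

For a stabilizable system, a solution of the transformed DARE with positive definite control weight guarantees a solution of the CDARE. At index one, for real equations satisfying (A), inheritance fails exactly in the two situations of Theorem~\ref{thm:one}. Deciding inheritance is NP-hard at index two for complex coefficients, and at index three for real coefficients. The conjugation accounts for this difference, because it allows two real negative squares to be merged into one complex square.

Theorem~\ref{thm:hard} concerns exact solvability by an arbitrary Hermitian or symmetric matrix. It does not concern the stabilizing solution, for which there is only one subspace to test. Three questions remain open here:
\begin{itemize}
\item the complexity at index one with complex coefficients or multiple eigenvalues;
\item the complexity at index two with real coefficients;
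\item whether a fixed index and a simple spectrum together always allow a polynomial algorithm.
\end{itemize}

\end{document}
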